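# Discrete-time replicator dynamics with three strategies: from evolutionary stability to strange attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Falniowski and Mertikopoulos compared three discrete-time models that have the replicator dynamics as their limit: intra-species competition, pairwise proportional imitation, and exponential weights. In $2\times2$ congestion games, the first converges to the evolutionarily stable state for every step size, and the other two converge for small steps. We show that none of these guarantees extends to three strategies. For each model and each step size $\delta>0$, we construct rock–paper–scissors games with payoffs in $(0,1)$ and a global evolutionarily stable state such that the model (i) is Li–Yorke chaotic for an open set of games; (ii) has a strange attractor for a set of games that is not Lebesgue null; and (iii) has infinitely many attracting cycles for some games. The games depend on the model and, necessarily, on $\delta$.

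## 1. Introduction

Evolutionary stability is among the strongest reasons to expect that a population will reach equilibrium. If a matrix game has an interior evolutionarily stable state (ESS), the replicator dynamics converge to it from every interior state. With three strategies the flow is planar, so it cannot be chaotic whatever the payoffs [11].

The replicator equation is, however, a limit of discrete-time processes. Falniowski and Mertikopoulos [9] studied three of them in $2\times2$ congestion games, which have an interior ESS. Their biological model converges for every step size. Their models of imitation and learning converge below an explicit threshold, and can be Li–Yorke chaotic for larger steps. In that setting, one can avoid chaos by using the biological model or by keeping the step small relative to the payoffs. We ask how far this goes:

> *Does evolutionary stability, together with a bound on the step size relative to the payoffs, exclude chaos in any of the three models?*

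**Our contributions.** The answer is negative for all three models, already in $3\times3$ games (Theorem 1). The failure is also stronger than Li–Yorke chaos, which may be confined to a null set of initial states. We obtain chaotic statistics on a set of initial states of positive area and, in other games, infinitely many attracting cycles. This happens at a step arbitrarily close, in ratio, to steps for which the ESS is attracting. Two strategies do not suffice for small steps, and no single game with an interior ESS works for all small steps (Proposition 1).

**Related work.** Li–Yorke chaos is known for exponential weights in two-strategy congestion games [6, 14], and for a range of revision protocols [2]. Invariant measures of chaotic game dynamics are studied in [3]. The two-strategy results rely on steps large enough to fold an interval, whereas our maps are diffeomorphisms arbitrarily close to the identity. Weissing [23] showed that an ESS of a rock–paper–scissors game can be unstable in the biological model. Cheung and Piliouras [5] proved volume expansion for exponential weights in zero-sum games, and Skyrms [17] gave numerical examples of chaos for the flow with four strategies. We know of no earlier proof of strange attractors, or of infinitely many attracting cycles, for these models with small steps in a game with a global ESS.

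Our proof draws on several existing ideas. Discretization acts like a rapid periodic forcing, typically of exponentially small size [10]. Strong shear turns a weak forcing into chaos and homoclinic tangencies [8, 22]. We obtain the shear from a slow passage of entry–exit type [7]. The use of analytic continuation to show that invariant curves do not coincide goes back to Ushiki [19], although our argument is different. The last step uses a theorem of Takens [18], as Brock and Hommes [4] did in an economic model.

**Notation.** We write $\odot$ for the coordinatewise product and $\mathbf 1$ for the vector of ones. A prime on a state variable denotes its value after one step.

## 2. Preliminaries

Agents are randomly matched to play a symmetric game with an $m\times m$ payoff matrix $U$. At a state $x$ of the simplex $\mathcal X$, strategy $i$ earns $(Ux)_i$. The replicator dynamics are
$$\dot x_i=x_i\,[(Ux)_i-x\cdot Ux].\tag{RD}$$

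The game is *strictly stable* if $\xi\cdot U\xi<0$ for every $\xi\ne0$ with $\sum_i\xi_i=0$. If such a game has an interior Nash equilibrium $p$, then
$$(p-x)\cdot Ux=-(x-p)\cdot U(x-p)>0\qquad\text{for all }x\neq p.$$
Thus $p$ is a *global ESS*, and it attracts every interior solution of (RD). Strictly stable games with an interior equilibrium form an open set.

## 3. Dynamics

We use the three models of [9], with step size $\delta>0$.

**Model I: Intra-species competition.**
$$x'=\frac{x\odot(\mathbf 1+\delta Ux)}{1+\delta\,x\cdot Ux}.$$

**Model II: Pairwise proportional imitation.**
$$x'=x+\delta\,x\odot\big(Ux-(x\cdot Ux)\mathbf 1\big).$$
This map preserves $\mathcal X$ if $\delta$ times the range of the payoffs is at most $1$. All our examples satisfy this condition.

**Model III: Exponential weights.**
$$x'=\frac{x\odot\exp(\delta Ux)}{x\cdot\exp(\delta Ux)}.$$

The following standard facts limit what a counterexample can achieve.

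**Proposition 1.** *Let the payoffs lie in $[0,1]$.*

1. *If $m=2$, every orbit converges under Model I for all $\delta$, and under Models II and III for $\delta\le1/2$.*
2. *If $U$ is strictly stable with an interior equilibrium $p$, every interior orbit of each model converges to $p$ once $\delta$ is below a threshold depending on $U$.*

*Proof.* (1) It suffices to show that the interval map is increasing. In terms of the odds $q=x_1/x_2$, Model I is $q\mapsto q(c_1q+c_2)/(c_3q+c_4)$ with all $c_i>0$, which is increasing. The payoff difference is bounded by $1$ and its slope by $2$. So Model II has derivative at least $1-3\delta/2$, and Model III has derivative at least $1-\delta/2$ in the coordinate $\log q$.

(2) In each model,
$$\log(x_i'/x_i)=\tilde\delta\,[(Ux)_i-x\cdot Ux]+O(\delta^2|x-p|^2),$$
where $\tilde\delta\in[\delta/2,\delta]$ does not depend on $i$. Hence the negative function $\sum_ip_i\log x_i$ increases by at least $(c\delta-C\delta^2)|x-p|^2$ at each step, with $c>0$. ∎

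## 4. Analysis and results

A map is *Li–Yorke chaotic* if it has an uncountable set in which the distance between any two distinct orbits has lower limit zero and positive upper limit. By the Smale–Birkhoff theorem, a transverse homoclinic point implies both this property and positive topological entropy. We also use a notion that concerns a positive fraction of the initial states.

**Definition 1.** A *strange attractor* is a compact invariant set that attracts a nonempty open set and carries an ergodic measure with two properties. The measure has a positive Lyapunov exponent, and it is the limiting empirical distribution of a set of initial states of positive Lebesgue measure.

Our games are small perturbations of
$$U=\sigma\,(M+2\cdot\mathbf 1\mathbf 1^{\top}),\qquad M=\begin{pmatrix}-\varepsilon\mu&1&-1\\-1&-\varepsilon\mu&\varepsilon\\1&-\varepsilon&-\varepsilon\mu\end{pmatrix},\tag{1}$$
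with $\varepsilon,\mu\in(0,1)$ and $0<\sigma<1/3$. This is rock–paper–scissors with low stakes between strategies 2 and 3 and a small congestion cost for ties. The payoffs lie in $(0,1)$.

Since $M+M^\top=-2\varepsilon\mu I$, the game is strictly stable. On each edge of $\mathcal X$ one strategy strictly dominates the other, in cyclic order. So there is no equilibrium on the boundary, and the game has an interior global ESS.

**Theorem 1.** *Fix one of Models I–III, a step size $\delta>0$, and $\eta\in(0,1)$. There is a nonempty open set $\mathcal U$ of strictly stable $3\times3$ games, with payoffs in $(0,1)$ and an interior global ESS, on which the model is well defined and has the following properties.*

1. *For every game in $\mathcal U$, the model with step $\delta$ has positive topological entropy and is Li–Yorke chaotic.*
2. *The games in $\mathcal U$ for which it has a strange attractor do not form a Lebesgue null set.*
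3. *For some games in $\mathcal U$, it has infinitely many attracting periodic orbits.*
4. *For every game in $\mathcal U$, the ESS is locally attracting at all step sizes up to $(1-\eta)\delta$.*

*The invariant sets in (1)–(3) lie in the interior of $\mathcal X$.*

### 4.1. Skeleton of the proof of Theorem 1

Each model for $(U,\delta)$ coincides with the same model for $(M,h)$. Here $h=\delta\sigma/(1+2\delta\sigma)$ in Model I, and $h=\delta\sigma$ in the other two. Every small $h>0$ comes from some $\sigma$. We therefore study the update map $f$ of $(M,h)$, with $h$ small and at our disposal. This map is $C^1$-close to the identity and preserves each face, so it is a real-analytic diffeomorphism of the open simplex.

We use the coordinates
$$z=x_1,\qquad y=x_2-x_3,\qquad\theta=\log z.$$
Near the edge $z=0$,
$$f(z,y)=\big(z\,a(z,y),\ \beta(y)+z\,c(z,y)\big),$$
where $a,\beta,c$ are analytic in all variables and parameters, and
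$$a=\lambda(y)+O(|z|+\varepsilon),\qquad\beta(y)=y+\varepsilon b(y)+O(\varepsilon^2),\qquad b(y)=\tfrac h2(1-y^2)(1-\mu y).$$
Here $\lambda(y)=1+hy$ in Models I and II, and $\lambda(y)=e^{hy}$ in Model III. We compare $f$ with
$$L(z,y)=(z\,a(0,y),\ \beta(y)),$$
and write $f_0,L_0$ for these maps at $\varepsilon=0$.

Under $f_0$, the edge consists of fixed points. An orbit leaves it at some $y>0$, makes an excursion, and lands at some $y<0$. For small $\varepsilon>0$, the orbit then drifts back along the edge for about $1/\varepsilon$ steps. We show that the landing point depends on the phase $\theta$ of departure, which cannot happen for a flow. The slow drift magnifies this dependence by a factor of order $1/\varepsilon$ and produces a homoclinic tangency. We also show that a full circuit contracts area.

We conclude with two known results. In both, $g_\mu$ is a family of surface diffeomorphisms with a saddle fixed point whose eigenvalues are $0<\nu_s<1<\nu_u$. A homoclinic tangency is *generic* if it is quadratic and unfolds with nonzero speed.

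**Theorem A** (Takens [18]). *Let the family be real-analytic, with $\mu\in[\mu_a,\mu_b]$, and suppose that $\log\nu_s/\log\nu_u$ is not constant. Let $\gamma^s,\gamma^u$ be compact arcs of the stable and unstable manifolds that vary continuously with $\mu$, such that no endpoint of either ever lies on the other. If the arcs cross at least twice at one end of the parameter interval and are disjoint at the other, then the saddle has a generic homoclinic tangency for some $\mu$.*

**Theorem B.** *Let a $C^\infty$ family have a generic homoclinic tangency at $\mu_0$, with $\nu_s\nu_u<1$. Then every neighborhood of $\mu_0$ contains:*

- *other parameters with a generic homoclinic tangency of the same saddle* [15, Ch. 3];
- *parameters with infinitely many attracting periodic orbits* [13, 16];
- *a set of parameters of positive measure with a strange attractor, provided that the eigenvalues avoid the finitely many resonances excluded in Sternberg's linearization theorem* ([12]; see [21] for the invariant measure).

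### 4.2. Auxiliary results

Let $\varepsilon=T(\mu)/n$, where $n$ is a large integer and $T\ge0$ is analytic near some $\mu_*$. Let $\varphi_t$ be the flow of $\dot y=T(\mu)b(y)$, and put
$$\Lambda(y,t)=\int_0^t\log\lambda(\varphi_s y)\,ds.$$

**Lemma 1.** *Let $t_0>0$, and let $j,n\to\infty$ with $j\le t_0n$. The hypotheses below are imposed at $\mu=\mu_*$.*

1. *Suppose $y_*<0$ and $\Lambda(y_*,t)<0$ for $0<t\le t_0$. Then $L^{-j}f^j$ converges to $\Psi^+=\lim_iL_0^{-i}f_0^i$.*
2. *Suppose $\varphi_{-t}y_*>0$ for $0\le t\le t_0$. Then $f^jL^{-j}$ converges to $\Psi^-=\lim_if_0^iL_0^{-i}$.*

*The convergence is uniform on a complex neighborhood of $(z,y,\mu)=(0,y_*,\mu_*)$, and*
$$\Psi^\pm(z,y)=\big(z(1+O(z)),\ y+O(z)\big).$$

*Proof.* (1) Choose $\kappa>0$ with $\Lambda(y_*,t)\le-2\kappa t$ on $[0,t_0]$. Take initial data and parameter within distance $\rho$ of $(0,y_*,\mu_*)$, and let $(z_i,y_i)$ be the orbit. Suppose that $|z_l|\le\rho e^{-\kappa l}$ for $l<i\le t_0n$. The discrete Gronwall inequality gives $|y_l-\varphi_{l/n}y_*|\le C(\rho+1/n)$ for $l\le i$. Therefore
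$$\log|z_i/z_0|\le n\Lambda(y_*,i/n)+C'i(\rho+1/n)\le-\kappa i$$
if $\rho$ and $1/n$ are small. By induction, these bounds hold for all $i\le t_0n$.

Put $(\hat z_i,\hat y_i)=L^{-i}(z_i,y_i)$, so that
$$\hat y_i=\beta^{-i}y_i,\qquad \hat z_i=z_i\Big/\prod_{l<i}a(0,\beta^l\hat y_i).$$
Since $d\beta/dy=1+O(1/n)$, the iterates of $\beta^{\pm1}$ that occur here have uniformly bounded derivatives. Hence
$$\hat y_{i+1}-\hat y_i=O(|z_i|),\qquad\log(\hat z_{i+1}/\hat z_i)=O((i+1)|z_i|).$$
These increments are summable, uniformly in $n$, with sum $O(|z_0|)$. For fixed $i$, we have $L^{-i}f^i\to L_0^{-i}f_0^i$. This proves the claim.

(2) Near the edge, $f^{-1}$ has the same form as $f$, with comparison map $L^{-1}$. The preceding argument shows that $L^jf^{-j}$ converges. The limit has an invertible derivative at $(0,y_*)$, so the local inverses converge too. ∎

For $T\equiv0$, the proof of (2) works for every $h>0$ and $y_*\in(0,1]$, with $h$ as a further complex parameter. Thus $\Psi^-$ is analytic in $h$. We extend $\Psi^\pm$ along orbits by the relations $f_0\Psi^-=\Psi^-L_0$ and $\Psi^+f_0=L_0\Psi^+$. The curve $z\mapsto\Psi^-(z,y)$ is the unstable curve of the fixed point $(0,y)$.

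For $y\in(0,1)$, the *excursion with phase $\theta$* is the orbit
$$(z_i,y_i)=\Psi^-(\lambda(y)^ie^\theta,y),\qquad i\in\mathbb Z.$$
At $\varepsilon=0$ the game $M$ is zero-sum, and Models I and II coincide:
$$x_2'=x_2(1-hz),\quad x_3'=x_3(1+hz),\quad z'=z(1+hy),\quad y'=y-hz(1-z).\tag{2}$$
Model III becomes
$$x'=Z^{-1}\big(ze^{hy},\ x_2e^{-hz},\ x_3e^{hz}\big),\qquad Z=1+\tfrac{h^2}2\big(zy^2+z^2(1-z)\big)+O(h^3z).\tag{3}$$
By Jensen's inequality, the normalizing factor $Z$ exceeds $1$ in the interior.

**Lemma 2.** *Let $0<h\le1$ in (2), or $h>0$ in (3). Every excursion converges to a point $(0,S(\theta,y))$ with $-1<S<-y$. The function $S$ is analytic in $(\theta,y,h)$ and periodic in $\theta$.*

*Proof.* Excursions stay in the interior, where $q=x_3/x_2$ increases and $x_2x_3$ decreases strictly. We claim that $\sum z_i<\infty$. In (2), this follows from $x_3\le1$. In (3), a divergent sum would give $q\to\infty$ and so $x_2\to0$. Then $z/x_3$, which is multiplied by $e^{h(2x_2-1)}$ at each step, would decay geometrically, a contradiction.

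So $q$ has a finite limit, and the orbit converges to some $(0,S)$ with $S>-1$. The two monotonicity properties give $S<y$ and $S^2>y^2$.

Let $\mathcal O$ be the set of pairs $(h,x)$, with $x$ in the plane of the simplex, whose orbit converges to a point $(0,\bar y)$ with $|\lambda(\bar y)|<1$. The convergence is geometric on a complex neighborhood of any such pair. Hence $\mathcal O$ is open, and the limit is analytic on $\mathcal O$. Finally, $S$ has period $\log\lambda(y)$ in $\theta$ by construction. ∎

For $r\in(0,1)$ and a polynomial $G(z,y)$, define
$$\langle G\rangle=\int_{-r}^r\frac{G\big(1-\sqrt{y^2+1-r^2},\,y\big)}{\sqrt{y^2+1-r^2}}\,dy.$$

**Lemma 3.** *Along an excursion that starts at $(0,r)$, as $h\to0$,*
$$S=-r+O(h),\qquad h\sum_iz_i\,G(z_i,y_i)=\langle G\rangle+O(h).$$
*The estimates are uniform in $\theta$ and locally uniform in $r$.*

*Proof.* In one step, $\log q$ increases by $2hz(1+O(h^2))$ and $\log(x_2x_3)$ changes by $O(h^2z)$. Let $Q$ be the total increase of $\log q$. Since $x_2x_3\le1/q$, we get $Q\le C+ChQ$, so $Q=O(1)$. Thus $4x_2x_3=1-r^2+O(h)$ along the whole excursion, which gives the first estimate.

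Up to $O(h)$, the sum is now a Riemann sum for $\frac12\int G\,d\log q$ along the curve $4x_2x_3=1-r^2$. On that curve, $1-z=\sqrt{y^2+1-r^2}$ and $dy=-\frac12(1-z)\,d\log q$. ∎

Put $\ell=\log\frac{1+r}{1-r}$ and $I_k=\langle z^{k-1}\rangle$. Direct integration gives
$$\begin{aligned}
I_1&=\ell,& I_3&=\ell-3r+\tfrac12(1-r^2)\ell,&\langle y^2\rangle&=I_2-I_3,\\
I_2&=\ell-2r,& I_4&=\ell-5r+\tfrac43r^3+\tfrac32(1-r^2)\ell,&\langle zy^2\rangle&=\tfrac12(I_3-I_4).
\end{aligned}\tag{4}$$
In particular, $I_2=\frac23r^3+\frac25r^5+O(r^7)$ and $I_3=\frac4{15}r^5+O(r^7)$.

The slow passage is governed by
$$\Phi_\mu(y)=\int_0^y\frac{\log\lambda(v)}{b(v)}\,dv,$$
because $T(\mu)\Lambda(y,t)=\Phi_\mu(\varphi_ty)-\Phi_\mu(y)$. The function $\Phi_\mu$ decreases on $(-1,0)$ and increases on $(0,1)$.

For an excursion from $r$ to $S$, write $[F]=F(S)-F(r)$. We say that $\mu$ *balances* the excursion if $[\Phi_\mu]=0$. Differentiation under the integral gives
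$$\partial_\mu[\Phi_\mu]<0,\qquad\text{and}\qquad\partial_\mu[\Phi_\mu]=-2I_2+O(h)\ \text{ for }0\le\mu\le2h.\tag{5}$$
So there is at most one balancing value. Let $J$ be the Jacobian of $f_0$ with respect to the area form $dz\,dy/(x_1x_2x_3)$. For a balanced excursion, set
$$D=\frac{1-\mu r}{1-\mu S}\prod_{i\in\mathbb Z}J(z_i,y_i).\tag{6}$$
This will be the limiting Jacobian of a full circuit.

**Proposition 2.** *The following hold for each model.*

1. *The derivative $\partial_\theta S$ does not vanish identically on any open set of triples $(\theta,y,h)$ with $y,h\in(0,1)$.*
2. *Given $\eta\in(0,1)$, there are $0<r_1<r_2<1$ with the following property. For all small $h$, every excursion starting at $r\in[r_1,r_2]$ has a balancing value $\mu\in((1-\eta)h,2h)$, and $0<D<1$.*

We prove this in the next two subsections. For part (1), we continue $S$ analytically to large steps, where its dependence on the phase can be seen directly.

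### 4.3. Game dynamics under Models I and II

*Proof of Proposition 2(1).* We follow the polynomial map (2) slightly beyond $h=1$, where it no longer preserves the simplex. We first show that, for some $\rho'>0$,
$$(h,\Psi^-(z,y))\in\mathcal O\qquad\text{for all }z>0,\quad1-\rho'<y<1,\quad1\le h<1+\rho'.\tag{7}$$

At $h=1$, the map on the line $x_2=0$ is $z'=z^2$. So the segment $\{x_2=0,\ \frac12\le x_3\le\frac9{10}\}$ is attracted to $(0,-1)$, where $\lambda=0$. Since $\mathcal O$ is open, it contains the pairs with $h$ near $1$ and $x$ in the rectangle
$$\{|x_2|\le\rho,\ \tfrac12\le x_3\le\tfrac9{10}\},$$
for some small $\rho$. In the box $\{|x_2|\le\rho,\ 0<x_3\le\frac12\}$, we have $|x_2'|\le|x_2|$ and $\frac54x_3\le x_3'\le\frac9{10}$. Every orbit in the box therefore enters the rectangle.

At $(y,h)=(1,1)$, the point $\Psi^-(z,1)$ has $x_3=0$ and $x_2=e^{-z}$. Choose $\bar z$ with $e^{-\bar z}<\rho/2$. For $(y,h)$ near $(1,1)$ with $y<1$, the arc $\Psi^-([\bar z,3\bar z],y)$ lies in the box. Its coordinate $x_3$ is positive because it equals $\frac{1-y}2\prod(1+hz_i)$, with the product taken over the past orbit. As $\lambda(y)<3$, this arc meets every excursion. This proves (7).

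The parameters in (7) and those in Lemma 2 together form a connected set. If $\partial_\theta S$ vanished on an open set, the landing point would therefore be independent of $z$ throughout (7).

Fix $h\in(1,1+\rho')$. For $y=1$, the first coordinate of $\Psi^-(\cdot,y)$ parametrizes the unstable manifold of $0$ for the map $z\mapsto z(1+h(1-z))$. It therefore takes every value in $(0,1)$, including values above $1/h$. By continuity, it takes the value $1/h$ for some fixed $y<1$ close to $1$. The next iterate of that point has $x_2=0$, so its excursion lands at $x_2=0$.

On the other hand, every excursion has
$$\lim x_2=\frac{1+y}2\prod_{i\in\mathbb Z}(1-hz_i),$$
and the product converges absolutely. The limit vanishes only if some $z_i$ equals $1/h$. By analyticity, this happens for only countably many phases. So the landing point does depend on the phase, a contradiction. ∎

*Proof of Proposition 2(2).* The first two orders in $h$ cancel, so we expand to third order. At $\mu=h$, the integrand of $\Phi_\mu$ is
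$$\frac2{1-y^2}\Big(y+\tfrac12hy^2+\tfrac56h^2y^3+\tfrac7{12}h^3y^4+O(h^4)\Big).$$
With $H=-\log(1-y^2)$ and $V=\log\frac{1+y}{1-y}$, this gives
$$\Phi_h=(1+\tfrac56h^2)H+(\tfrac12h+\tfrac7{12}h^3)V-hy-\tfrac56h^2y^2-\tfrac76h^3\big(y+\tfrac13y^3\big)+O(h^4).$$
On the edge, $H=-\log(4x_2x_3)$ and $V=\log(x_2/x_3)$. Summing the increments in (2) and using Lemma 3, we get
$$\begin{aligned}
[H]&=h^2\textstyle\sum z_i^2+\tfrac12h^3I_4+O(h^4),&[y]&=-h\textstyle\sum z_i(1-z_i),\\
[V]&=-2h\textstyle\sum z_i-\tfrac23h^2I_3+O(h^3),&[y^2]&=h(1-r^2)I_2+O(h^2).
\end{aligned}$$
The three explicit sums cancel in $[H]+\frac h2[V]-h[y]$. Hence $[\Phi_h]=h^3R+O(h^4)$, where
$$\begin{aligned}
R&=\tfrac12I_4-\tfrac13I_3+\tfrac56r^2I_2-\tfrac76I_1+\tfrac73\big(r+\tfrac13r^3\big)\\
&=\big(\tfrac14r^2-\tfrac5{12}\big)\ell+\tfrac56r-\tfrac29r^3=-\tfrac2{105}r^7+O(r^9).
\end{aligned}$$
By (5), the balancing value exists and equals
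$$\mu=h+\frac{R}{2I_2}h^3+O(h^4).$$

Next, (2) gives
$$J=\frac{1+hy+h^2z(1-2z)}{(1+hy)(1-h^2z^2)},$$
and so
$$\log J=h^2z(1-z)-h^3zy(1-2z)+h^4\Big(zy^2(1-2z)-\tfrac12z^2(1-2z)^2+\tfrac12z^4\Big)+O(h^5z).$$
The first term sums to $h(r-S)$. For the second, note that the increment of $z-z^2$ is $hzy(1-2z)-h^2z^2y^2$, and these increments sum to zero. By Lemma 3 and (4),
$$\begin{aligned}
\sum_i\log J&=h(r-S)+h^3\big\langle y^2-3zy^2-\tfrac12z+2z^2-\tfrac32z^3\big\rangle+O(h^4)\\
&=h(r-S)+\tfrac12h^3(I_2-I_3)+O(h^4).
\end{aligned}$$
The remaining factor in (6) satisfies
$$\log\frac{1-\mu r}{1-\mu S}=-h(r-S)+h^3\Big(-\frac{rR}{I_2}+\tfrac12(1-r^2)I_2-\tfrac23r^3\Big)+O(h^4).$$
Adding the two expressions, we find
$$\lim_{h\to0}\frac{\log D}{h^3}=I_2-\tfrac12I_3-\tfrac12r^2I_2-\tfrac23r^3-\frac{rR}{I_2}=-\frac4{105}r^5+O(r^7).$$
Any compact interval of sufficiently small positive $r$ has the required property. ∎

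### 4.4. Game dynamics under Model III

*Proof of Proposition 2(1).* By Lemma 2, it suffices to find one pair $(y,h)$, with $h$ as large as we like, for which $S$ depends on $\theta$. Write $x\propto(e^{hv},e^{hw},e^{-hw})$. Then (3) reads
$$v'=v+x_2-x_3,\qquad w'=w-x_1.$$
Let $h\to\infty$, and consider the unstable curve that starts at $v=-\infty$, $w=\frac14$.

While $v\le0$ and $w\ge\frac18$, the coordinate $v$ increases by at least $\frac12$ per step, and $x_1\le e^{h(v-1/8)}$. The total decrease of $w$ in this region is therefore $o(1)$. So the curve contains points $(-\frac12,\frac14+o(1))$ and $(0,\frac14+o(1))$. Up to $o(1)$, their orbits begin
$$(-\tfrac12,\tfrac14)\to(\tfrac12,\tfrac14)\to(\tfrac12,-\tfrac34),\qquad(0,\tfrac14)\to(1,\tfrac14)\to(1,-\tfrac34)\to(1,-\tfrac74),$$
because at each of these points one of $v,w,-w$ exceeds the other two by at least $\frac14$.

From then on, $v$ decreases by at least $\frac12$ per step and $x_1\le e^{h(v+w)}$. So $w$ changes by only $o(1)$. The two orbits land at $w=-\frac34+o(1)$ and $w=-\frac74+o(1)$, which are different points. ∎

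*Proof of Proposition 2(2).* Here $\Phi_0=-\log(1-y^2)$. By (3), (4) and Lemma 3,
$$[\Phi_0]=2\sum_i\log Z=2h(I_2-I_3)+O(h^2).$$
By (5), the balancing value is
$$\mu=h(1-I_3/I_2)+O(h^2),\qquad\text{where }I_3/I_2=\tfrac25r^2+O(r^4).$$
Our area form is a constant multiple of $dv\,dw$. Differentiating in these coordinates gives $J=1+4h^2x_1x_2x_3$. Therefore
$$\lim_{h\to0}\frac{\log D}h=(1-r^2)\ell-2r(1-I_3/I_2)=-\frac8{15}r^3+O(r^5).$$
Again, any compact interval of sufficiently small positive $r$ works. ∎

### 4.5. Homoclinic tangencies

The rest of the argument is the same for all three models.

**Proposition 3.** *Fix a model and $\eta\in(0,1)$. For arbitrarily small $h$, there are an interval $[\mu_a,\mu_b]\subset((1-\eta)h,2h)$ and a positive analytic function $T(\mu)$ with the following property. For all large $n$, the family $f^n$ with $\varepsilon=T(\mu)/n$ has an interior saddle that satisfies the hypotheses of Theorem A. For every $\mu\in[\mu_a,\mu_b]$, this saddle has $\nu_s\nu_u<1$ and a transverse homoclinic point.*

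*Proof.* **Step 1: choice of an excursion.** Take $[r_1,r_2]$ from Proposition 2, and a small $h$ for which $\partial_\theta S\not\equiv0$. By analyticity, $S(\cdot,y)$ is constant for only finitely many $y\in[r_1,r_2]$.

The function $S_{\min}(y)=\min_\theta S(\theta,y)$ is continuous and equals $-y+O(h)$. For each value between $S_{\min}(r_2)$ and $S_{\min}(r_1)$, consider the first point of $[r_1,r_2]$ at which it is attained. There are infinitely many such points. So we can choose $r\in(r_1,r_2)$ such that $S(\cdot,r)$ is not constant and
$$S_{\min}(y)>S_{\min}(r)\qquad\text{for }r_1\le y<r.\tag{8}$$

Let $\theta_*$ minimize $S(\cdot,r)$, and let $\mu_*$ balance that excursion. For $\mu$ near $\mu_*$, define $s_1(\mu)<0$ and $T(\mu)$ by
$$\Phi_\mu(s_1)=\Phi_\mu(r),\qquad T(\mu)=\int_{s_1}^r\frac{dy}{b(y)}.$$
Then $s_1(\mu_*)=S_{\min}(r)$, and $ds_1/d\mu<0$ by (5). Moreover,
$$\varphi_1(s_1)=r,\qquad\Lambda(s_1,1)=0,\qquad\Lambda(s_1,t)<0\ \text{ for }0<t<1.$$
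Since $\lambda$ is increasing, $\partial_y\Lambda>0$ for $t>0$. For $t$ near $1$, let $s_t(\mu)$ be the unique zero of $\Lambda(\cdot,t)$.

**Step 2: the return maps.** Fix $t_1\in(0,\frac12)$ with $\varphi_{-t_1}r>0$. Put $k=\lfloor t_1n\rfloor$ and $g=L^kfL^{-k}$, which is conjugate to $f$. Then
$$g^N=L^N\circ\big(L^{-(N-k)}f^{N-k}\big)\circ\big(f^kL^{-k}\big).$$
Let $N\le n+1$ and $N/n\to t\in[\frac12,1]$. We apply Lemma 1 at $s_1(\mu_*)$ and at $r$, after splitting off a fixed number of iterates to reach its neighborhoods. It shows that the composition of the last two factors converges to $\Psi^+\Psi^-$, whose second component is $S$.

In the coordinates $(\theta,y)$, the first factor is
$$L^N(\theta,y)=\Big(\theta+\sum_{l<N}\log a(0,\beta^ly),\ \beta^Ny\Big).$$
By the convergence of Euler's scheme, we obtain
$$g^N=(nA_n,B_n),\qquad A_n\to\Lambda(S(\theta,y),t),\qquad B_n\to\varphi_t(S(\theta,y)).\tag{9}$$
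The convergence is uniform on a complex neighborhood of $(\theta_*,r,\mu_*)$ that does not depend on $t$. It therefore holds with derivatives. All later choices are made inside this neighborhood.

We also need the determinant. In the coordinates $(\theta,y)$, the map $L_0$ has determinant $1$, and the determinants of $\Psi^\pm$ tend to $1$ as $z\to0$. From $\Psi^+\Psi^-=L_0^{-i}\Psi^+f_0^{2i}\Psi^-L_0^{-i}$, the determinant of $\Psi^+\Psi^-$ at $(\theta,r)$ is thus
$$\frac{1-S^2}{1-r^2}\prod_iJ(z_i,y_i).$$
If $S(\theta,r)=s_1(\mu)$, the determinant of $L^n$ tends to $b(r)/b(S)$. At such points, Proposition 2 gives
$$\det Dg^n\to D\in(0,1).\tag{10}$$

**Step 3: the parameter interval.** Choose a small interval $\Theta=[\theta_-,\theta_+]$ around $\theta_*$ on which $\partial_\theta S(\cdot,r)$ is negative to the left of $\theta_*$ and positive to the right. Choose $\mu_a<\mu_*$ close to $\mu_*$, with $s_1(\mu_a)<S(\theta_\pm,r)$.

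Next take $\tau<1$ close to $1$, and put $y_\tau=\varphi_\tau(s_\tau)$. Since $\Lambda(s_1,\tau)<0$, we have $s_\tau>s_1$. Since $\Phi_\mu(y_\tau)=\Phi_\mu(s_\tau)<\Phi_\mu(r)$, we have $y_\tau<r$. As $\tau\to1$, $s_\tau\to s_1$ and $y_\tau\to r$. We may therefore assume that
$$s_\tau<S(\theta_\pm,r)\quad\text{and}\quad s_1<S(\theta_\pm,y_\tau)\qquad\text{for all }\mu\in[\mu_a,\mu_*],\tag{11}$$
$$S(\theta_*,y_\tau)<s_1\qquad\text{at }\mu=\mu_a.\tag{12}$$
At $\mu_*$, (8) gives $S_{\min}(y_\tau)>s_1$. So we can choose $\mu_b\in(\mu_a,\mu_*)$ such that
$$S(\theta,y_\tau)>s_1\ \text{ for all }\theta\in\Theta\qquad\text{at }\mu=\mu_b.\tag{13}$$

For $\mu\in[\mu_a,\mu_b]$ and $t\in\{\tau,1\}$, the equation $S(\theta,r)=s_t$ has exactly one solution in $\Theta$ on each side of $\theta_*$, and both are simple. In particular, each such $\mu$ balances an excursion, so it lies in $((1-\eta)h,2h)$.

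**Step 4: the saddle.** Let $N$ be $n$, $n+1$ or $\lfloor\tau n\rfloor$, and let $t=\lim N/n$. Fix either solution of $S(\theta,r)=s_t$. Near it, the implicit function theorem solves $A_n(\theta,y)=\theta'/n$ for $\theta$. This puts the relation $g^N(\theta,y)=(\theta',y')$ in the form
$$\theta=X_n(\theta',y),\qquad y'=Y_n(\theta',y),\qquad\theta'\in\Theta,\quad|y-r|\le\rho,$$
with $\rho$ independent of $n$ and $\mu$. By (9), $X_n\to X(y)$ and $Y_n\to\varphi_t(s_t)$ in $C^1$, uniformly in $\mu$. Here $X(y)$ lies in the interior of $\Theta$ and solves $S(X(y),y)=s_t$.

Choose $\kappa>0$ with $\kappa\sup|dX/dy|<\frac12$ in all these cases. Call a graph $y=\gamma(\theta)$ over $\Theta$ *flat* if $|\gamma-r|\le\rho$ and $\gamma$ is $\kappa$-Lipschitz. For a flat graph and large $n$, the equation $\theta=X_n(\theta',\gamma(\theta))$ has a unique solution for each $\theta'\in\Theta$, by contraction. Hence the image of a flat graph under $g^N$ contains a graph over $\Theta$. This graph tends to the constant $\varphi_t(s_t)$ in the Lipschitz norm, uniformly in $\gamma$ and $\mu$. For $t=1$, it is flat again.

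Now take $N=n$ and the solution to the right of $\theta_*$. Both derivatives of $Y_n$ tend to zero, as does $\partial_{\theta'}X_n$. So the forward and backward graph transforms are contractions. They yield a saddle $P$ of $g^n$ with two properties:

- $W^u(P)$ contains a flat graph;
- $W^s(P)$ contains a graph $\gamma^s$ over $|y-r|\le\rho$ that is $C^1$-close to $\theta=X(y)$.

These objects vary continuously with $\mu$. By (9), $n^{-1}\operatorname{tr}Dg^n(P)\to\partial_y\Lambda\cdot\partial_\theta S>0$. Together with (10), this gives $0<\nu_s<1<\nu_u$ and $\nu_s\nu_u<1$.

The solution to the left of $\theta_*$ produces a second flat graph in $W^u(P)$. It crosses $\gamma^s$ transversally at a homoclinic point.

**Step 5: the arcs.** Put $N=\lfloor\tau n\rfloor$. Starting from the first flat graph in $W^u(P)$, apply the graph transform of $g^{n+1}$ exactly $n-N$ times, and then that of $g^N$ once. The total number of iterates is
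$$(n+1)(n-N)+N=n(n-N+1),$$
a multiple of $n$. So the result is a graph $\gamma$ over $\Theta$ that lies in $W^u(P)$. It tends uniformly to the constant $y_\tau$.

Let $\gamma^u=g^n(\gamma)$. By (9), the point of $\gamma^u$ that comes from $\theta\in\Theta$ is
$$\theta'=n\big(\Lambda(S(\theta,y_\tau),1)+o(1)\big),\qquad y'=\varphi_1(S(\theta,y_\tau))+o(1).$$
If $\theta'\in\Theta$, then $S(\theta,y_\tau)=s_1+o(1)$, and hence $y'=r+o(1)$. So $\gamma^u$ never contains an endpoint of $\gamma^s$. By (11), both endpoints of $\gamma^u$ have $\theta'\to+\infty$, so they never lie on $\gamma^s$.

At $\mu_b$, (13) shows that $\theta'\to+\infty$ along all of $\gamma^u$, so the arcs are disjoint. At $\mu_a$, (12) shows that the point coming from $\theta_*$ has $\theta'\to-\infty$. Thus $\gamma^u$ traverses the rectangle $\Theta\times[r-\rho,r+\rho]$ from right to left and back, crossing $\gamma^s$ each time. The intersections are isolated, since the arcs are analytic and neither contains an endpoint of the other.

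**Step 6: the eigenvalue ratio.** Fixed points of $g^n$ solve $A_n=\theta/n$ and $B_n=y$. In the limit, this system is equivalent to
$$S(\theta,y)=s_1(\mu),\qquad y=r.$$
It is nondegenerate in the unknowns $(y,\mu)$, because $ds_1/d\mu\ne0$. For large $n$, there is therefore an analytic curve of fixed points, parametrized by $\theta\in\Theta$, that contains the saddles $P$.

Along this curve, the determinant $d$ of $Dg^n$ lies in $(0,1)$ by (10). Suppose that $\log\nu_s/\log\nu_u$ were constant on $[\mu_a,\mu_b]$. Then, for some constant $\alpha$,
$$\operatorname{tr}Dg^n=d^{-\alpha}+d^{1+\alpha}$$
on a subarc. By analyticity, the identity would hold on the whole curve, making the trace positive everywhere. But $\partial_\theta S(\theta_-,r)<0$, so by (9) the trace is negative at $\theta_-$. This contradiction completes the proof. ∎

*Proof of Theorem 1.* Apply Proposition 3 with $\eta/2$ in place of $\eta$, with $h$ small and $n$ large. This gives a curve $U(\mu)$ of games of the form (1).

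By Theorem A, the saddle has a generic homoclinic tangency. The ratio $\log\nu_s/\log\nu_u$ is analytic and nonconstant, so each resonance occurs only at isolated parameters. By the first part of Theorem B, we can choose a generic tangency at a parameter $\mu_0$ where the nonresonance condition holds. Let $\mathcal U$ be a small neighborhood of $U(\mu_0)$.

Transverse homoclinic points persist under perturbation, which gives (1). Theorem B gives (3).

Generic tangencies and the nonresonance condition also persist under perturbation of the family. So for every small matrix $E$, a set of $\mu$ of positive measure gives games $U(\mu)+E\in\mathcal U$ with a strange attractor. By Fubini's theorem, a null set of games meets almost every such translated curve in a null set of parameters. This proves (2).

For (4), solving for the equilibrium of (1) gives $p_1=\varepsilon/2+O(\varepsilon^2)$ and $p_2-p_3=O(\varepsilon)$. Let $K$ be the linearization at $p$ of (RD) for the matrix $M$. Then
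$$\operatorname{tr}K=-\varepsilon\mu(1-|p|^2)=-\tfrac12\varepsilon\mu+O(\varepsilon^2),\qquad\det K=\tfrac12\varepsilon+O(\varepsilon^2),$$
so the eigenvalues of $K$ are not real.

At step $(1-\eta)\delta$, the derivative of the model at $p$ is $I+\tilde hK$, where $\tilde h=(1-\eta)h(1+O(h))$. Its eigenvalues have squared modulus
$$1+\tfrac12\varepsilon\tilde h\,\big(\tilde h-\mu+O(\varepsilon)\big).$$
This is less than $1$ for small $h$ and large $n$, because $\mu>(1-\eta/2)h$. The eigenvalues remain in the open unit disc on $\mathcal U$ if $\mathcal U$ is small enough. Decreasing the step decreases $\tilde h$, which keeps them in the disc by convexity. ∎

## 5. Discussion

The convergence results of [9] cannot be extended from $2\times2$ congestion games to $3\times3$ games with a global ESS. This is true even for the biological model, and even if one asks only for the absence of chaos under a bound on the step relative to the range of payoffs. A step-size guarantee has to use more information about the game, as the one in Proposition 1(2) does.

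The mechanism also differs from the period doubling found in [9]. Discrete time makes the outcome of an invasion depend slightly on its timing, and a long, nearly neutral contest between the other two strategies amplifies this dependence.

Our argument is qualitative. It does not say how small $\varepsilon$ must be, and it gives no lower bound on the measure of the chaotic games or of the basins of their attractors. Both may be very small. We leave open whether, for small steps, a strange attractor can attract almost every initial state in a $3\times3$ game with a global ESS.

## References

1. M. Benedicks and L. Carleson. The dynamics of the Hénon map. *Ann. of Math.* 133 (1991). (The basis of [12] and [21].)
2. J. Bielawski, Ł. Cholewa, and F. Falniowski. The emergence of chaos in population game dynamics induced by comparisons. arXiv:2412.06037.
3. J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras. Natural invariant measures for chaotic game dynamics: Finding order in chaos. arXiv:2607.21805.
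4. W. A. Brock and C. H. Hommes. A rational route to randomness. *Econometrica* 65 (1997).
5. Y. K. Cheung and G. Piliouras. Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games. *COLT*, 2019.
6. T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras. The route to chaos in routing games: When is price of anarchy too optimistic? *NeurIPS*, 2020.
7. P. De Maesschalck and S. Schecter. The entry–exit function and geometric singular perturbation theory. *J. Differential Equations* 260 (2016).
8. P. Duarte. Plenty of elliptic islands for the standard family of area preserving maps. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 11 (1994).
9. F. Falniowski and P. Mertikopoulos. On the discrete-time origins of the replicator dynamics: From convergence to instability and chaos. arXiv:2402.09824.
10. B. Fiedler and J. Scheurle. Discretization of homoclinic orbits, rapid forcing and "invisible" chaos. *Mem. Amer. Math. Soc.* 119 (1996).
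11. J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics.* Cambridge University Press, 1998.
12. L. Mora and M. Viana. Abundance of strange attractors. *Acta Math.* 171 (1993).
13. S. Newhouse. The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms. *Publ. Math. IHÉS* 50 (1979).
14. G. Palaiopanos, I. Panageas, and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. *NeurIPS*, 2017.
15. J. Palis and F. Takens. *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations.* Cambridge University Press, 1993.
16. C. Robinson. Bifurcation to infinitely many sinks. *Comm. Math. Phys.* 90 (1983).
17. B. Skyrms. Chaos in game dynamics. *J. Logic Lang. Inform.* 1 (1992).
18. F. Takens. Abundance of generic homoclinic tangencies in real-analytic families of diffeomorphisms. *Bol. Soc. Brasil. Mat.* 22 (1992).
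19. S. Ushiki. Sur les liaisons-cols des systèmes dynamiques analytiques. *C. R. Acad. Sci. Paris* 291 (1980).
20. P. D. Taylor and L. B. Jonker. Evolutionary stable strategies and game dynamics. *Math. Biosci.* 40 (1978). (The source of (RD).)
21. Q. Wang and L.-S. Young. Strange attractors with one direction of instability. *Comm. Math. Phys.* 218 (2001).
22. Q. Wang and L.-S. Young. Strange attractors in periodically-kicked limit cycles and Hopf bifurcations. *Comm. Math. Phys.* 240 (2003).
23. F. J. Weissing. Evolutionary stability and dynamic stability in a class of evolutionary normal form games. In R. Selten (ed.), *Game Equilibrium Models I*. Springer, 1991.
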